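# Model-Based Reinforcement Learning with Normalized Link Functions: A Regret Characterization of the Multinomial Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The multinomial logistic (MNL) transition model exponentiates linear scores and normalizes them, so that all features and parameters give a probability distribution. Any positive link function in place of the exponential has this property. We show that the exponential is nevertheless singled out by its regret. Let $d$ be the dimension, $H$ the horizon and $K$ the number of episodes. Among positive $C^2$ functions on the line, only exponentials admit regret $\tilde O(dH\sqrt K)$ at every norm bound. At some norm bound, every other such link forces regret $\Omega(d^{3/2}H\sqrt K)$ when initial states are chosen adaptively, and $\tilde\Omega(d^{5/4}H\sqrt K)$ over a wide range of $K$ when the initial state is fixed. The exponent $3/2$ is exact for quadratic links, and every larger multiple of $1/2$ also occurs. Links such as $1+\mathrm{elu}$ require exponentially many episodes.

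## 1 Introduction

A transition model in reinforcement learning (RL) must output probability distributions, and a linear model does so only for special features. For this reason, Hwang and Oh (2023) proposed the MNL model, in which the probability of a reachable state $s'$ is proportional to $\exp(\varphi(s,a,s')^\top\theta^*)$. They proved a regret bound that is linear in the dimension of $\theta^*$.

Their argument for the model uses only the normalization. It applies equally to probabilities proportional to $f(\varphi(s,a,s')^\top\theta^*)$, for any positive function $f$. Such replacements are common elsewhere in machine learning. Examples include the softplus function, the Taylor softmax $1+z+z^2/2$ (de Brébisson and Vincent, 2016), and the map $1+\mathrm{elu}(z)$ used in linear attention (Katharopoulos et al., 2020).

One might expect the choice of $f$ to affect only constants. In generalized linear bandits, every link whose derivative is bounded above and away from zero gives regret $\tilde O(d\sqrt K)$ (Filippi et al., 2010). Maximum likelihood also estimates a normalized model at the parametric rate for every Lipschitz link. We therefore ask:

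*Is normalization enough for efficient exploration, or does the guarantee for the MNL model depend on the exponential?*

The guarantee depends on the exponential. Our contributions are as follows.

- **A characterization of the MNL model.** On a bounded range of scores, a $C^2$ link admits regret $\tilde O(dH\sqrt K)$ if and only if it is an exponential or a power of an affine function. Of these, only exponentials remain positive on the whole line. This holds for both adaptive and fixed initial states (Theorem 1).
- **Exact exponents.** With adaptive initial states, no $C^2$ link has a dimension exponent strictly between $1$ and $3/2$. For every integer $q\ge1$, some increasing analytic link has minimax regret $\tilde\Theta(d^{(q+1)/2}H\sqrt K)$ (Theorems 2 and 3).
- **An exponential lower bound.** A link that is exponential on only part of its range has linear regret for $e^{\Omega(d)}$ episodes. This includes arbitrarily small smooth perturbations of the MNL model (Theorem 4).

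All our lower bounds use at most two reachable states, with transition probabilities bounded away from zero. The difficulty is thus separate from the one measured by the constant $\kappa$ in the MNL literature.

### 1.1 Related Work

Li et al. (2024) and Cho et al. (2024) improved the bound of Hwang and Oh (2023) by removing $\kappa$ from its leading term. Boudart et al. (2026) obtained matching variance-aware upper and lower bounds. These works all use the exponential link. We know of no earlier classification of normalized links by regret.

Our hard instances are ridge bandits, whose mean reward is a function of $x^\top\theta$. For rewards $(x^\top\theta)^q$ with $q\ge2$ and actions in the unit ball, the minimax regret is $\tilde\Theta(d^{q/2}\sqrt K)$ (Lattimore and Hao, 2021; Huang et al., 2021; Rajaraman et al., 2024). The last two papers show that *optimistic* algorithms can lose a further factor $d$ in sample complexity. Jun et al. (2019) conjectured that $d^{3/2}\sqrt K$ is optimal for the related bilinear problem, but this fails on the ball. We prove that *every* algorithm pays $d^{(q+1)/2}\sqrt K$ when action sets change adaptively. We also prove a bound of $d^{(2q+1)/4}\sqrt K$, up to logarithms, for one fixed action set. To our knowledge, both bounds are new for $q\ge2$.

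Several ingredients come from earlier work.

- The algorithm is optimistic maximum likelihood (Liu et al., 2023), analyzed with the elliptical potential (Abbasi-Yadkori et al., 2011). Wang et al. (2025) gave horizon-free guarantees for this approach.
- Theorem 4 reduces to the packing argument for ReLU bandits (Dong et al., 2021).
- The links with straight level curves are known in economics from the study of linear Engel curves (Pollak, 1971).
- Lemma 5 is the transportation argument of Marton (1986). Lemma 6 is a routine consequence of hypercontractivity.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $T=KH$ and $m=d-1$. The uniform distribution on $\mathcal X=\{-1,1\}^m$ is $\nu$, and $\langle x,z\rangle=x^\top z/m$ for $x,z\in\mathcal X$. The squared Hellinger distance is $\mathrm{Hel}(P,Q)=1-\sum_s\sqrt{P(s)Q(s)}$.

The positive constants $c,C,d_0$ depend only on the link and on the integer $q$ in the statement at hand. They may change from line to line. The symbol $\asymp$ means equality up to such constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of $\log(dT)$.

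### 2.2 Problem Formulation

Consider an episodic Markov decision process (MDP) with finite state and action spaces, horizon $H\ge2$, and known rewards in $[0,1]$. Each pair $(s,a)$ has a known set $\mathcal S_{s,a}$ of reachable states, and $\mathcal U=\max_{s,a}|\mathcal S_{s,a}|$.

A *link* is a known continuous function $f:[-1,1]\to(0,\infty)$. We write $g=\log f$ and $\sigma=\min f/(2\max f)$.

**Assumption 1 (Normalized transition model).** There are known features $\varphi(s,a,s')\in\mathbb R^d$ and an unknown $\theta^*\in\mathbb R^d$, all of Euclidean norm at most one, such that the transition kernel is $P_{\theta^*}$, where
$$
P_\theta(s'\mid s,a)=\frac{f(\varphi(s,a,s')^\top\theta)}{\sum_{\tilde s\in\mathcal S_{s,a}}f(\varphi(s,a,\tilde s)^\top\theta)},\qquad s'\in\mathcal S_{s,a}.
$$

Other norm bounds $L_\varphi$ and $L_\theta$ are covered by replacing $f(z)$ with $f(L_\varphi L_\theta z)$.

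In episode $k$, the learner sees an initial state $s_{k,1}$ and follows a policy $\pi_k$. With $V_1^\pi$ the expected total reward of $\pi$, its regret is
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).
$$
The initial state may depend on the earlier episodes, as in the adversarial protocol of Jin et al. (2020).

Let $R_f(d,H,K)$ be the minimax expected regret. The learner is given everything except $\theta^*$ and the rule that selects initial states, and the worst case is over all instances. Define $R_f^{\rm fix}\le R_f$ in the same way, with one initial state for all episodes.

### 2.3 Exponential Link vs. General Links

If two reachable states have scores $u$ and $v$, their log-odds equal $g(u)-g(v)$. The regret is governed by the shape of the level curves of this function. We use one notion for upper bounds and another for lower bounds.

**Definition 1 (Degree).** A link has *degree at most $q$* if $f=e^p$ or $f=p^\gamma$ for a real polynomial $p$ of degree at most $q$. In the second case, we require $\gamma\ne0$ and $p>0$ on $[-1,1]$. When $q=1$, we say that $f$ has *degree one*.

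**Definition 2 (Contact).** A link has a *contact of order $q\ge1$* if there are $a,b\in(-1,1)$, $a',b'\in\mathbb R$ and $\lambda\ne0$ such that
$$
g(a+a't)-g(b+b't)=g(a)-g(b)+\lambda t^q+o(|t|^q)\qquad(t\to0).
$$

The level curves of a degree-one link are straight. If a level curve bends, its tangent line gives features whose first-order effects cancel after normalization.

**Proposition 1.** A nonconstant $C^2$ link has a contact of order one. Moreover, the following are equivalent:

1. $f$ has degree one.
2. $f'$ never vanishes and $f/f'$ is affine.
3. $f$ has no contact of order two.

Monotonicity does not limit the order of cancellation.

**Proposition 2.** For every $q\ge1$, some link with $f'>0$ has degree at most $q$ and a contact of order $q$.

## 3 Algorithm and Main Results

### 3.1 Optimistic Likelihood Algorithm

**Estimation of the transition core.** For a $C^1$ link, put $G=\max|g'|$ and $\beta=2\log(T(3T)^d)+4G$. Let $\ell_k(\theta)$ be the negative log-likelihood of all transitions before episode $k$, and define
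$$
\mathcal C_k=\Big\{\theta:\ \|\theta\|_2\le1,\ \ \ell_k(\theta)\le\min_{\|\theta'\|_2\le1}\ell_k(\theta')+\beta\Big\}.
$$

**Algorithm 1.** In each episode $k$:

1. Observe $s_{k,1}$.
2. Choose $\theta_k\in\mathcal C_k$ whose model has the largest optimal value at $s_{k,1}$.
3. Follow an optimal policy $\pi_k$ of that model.

### 3.2 Regret Bounds

**Theorem 1 (Characterization).** Let $f$ be a nonconstant $C^2$ link, and let $d\ge d_0$.

(a) If $f$ has degree one, then
$$
cH\min\{K,d\sqrt K\}\le R_f\le CHd\sqrt K\log T.
$$

(b) Otherwise, $R_f\ge cH\min\{K,d^{3/2}\sqrt K\}$. In addition, for $2\le K\le e^{\sqrt d/5}$,
$$
R_f^{\rm fix}\ge cH\min\{K,\ d^{5/4}\sqrt K/\log K\}.
$$

(c) Let $F:\mathbb R\to(0,\infty)$ be $C^2$. The links $z\mapsto F(Bz)$ have minimax regret $\tilde O(dH\sqrt K)$ for every $B>0$ if and only if $F(z)=Ae^{\lambda z}$ for some $A>0$ and $\lambda\in\mathbb R$. This holds for both $R$ and $R^{\rm fix}$, with constants allowed to depend on $B$.

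Theorem 1 follows from Proposition 1 and the next two results.

**Theorem 2 (Upper bounds).**

(a) If $f$ has degree at most $q$, Algorithm 1 has expected regret at most $CHd^{(q+1)/2}\sqrt K\log T$.

(b) Suppose that $f$ is $C^1$, that $f'$ never vanishes, and that every reachable set contains a state with feature zero. Then Algorithm 1 has expected regret at most $CHd\sqrt{\mathcal UK}\log T$.

**Theorem 3 (Lower bounds).** Suppose that $f$ has a contact of order $q$, and let $d\ge d_0$.

(a) For every $K$, we have $R_f\ge cH\min\{K,\ d^{(q+1)/2}\sqrt K\}$.

(b) For $2\le K\le e^{\sqrt d/5}$, we have $R_f^{\rm fix}\ge cH\min\{K,\ d^{(2q+1)/4}\sqrt{K/\log^qK}\}$.

The last result requires no differentiability.

**Theorem 4 (Patched links).** Suppose that $f$ does not have degree one, but equals $e^p$ or $p^\gamma$ with $p$ affine on some nonempty open interval. Then, for $d\ge d_0$,
$$
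R_f^{\rm fix}\ge cH\min\{K,\ e^{d/16}\}.
$$

**Discussion of Theorems 1–4.** Remark 1 of Hwang and Oh (2023) gives one state in each reachable set the zero feature, by subtracting its feature from all the others. This costs nothing in the MNL model, because a common shift of the scores cancels. Theorem 2(b) shows that such a reference state would give linear dependence on $d$ for every link with nonvanishing derivative. Theorems 1 and 4 show that, for other links, it is a substantial assumption.

Each lower bound concerns one link that stays fixed as $d$ grows. In the hard instances, every parameter in the unit ball gives every reachable state probability at least $\sigma$.

### 3.3 Proof Sketch and Key Lemmas

The upper bounds use three lemmas.

**Lemma 1 (Concentration of the model).** With probability at least $1-1/T$, the following hold for all $k\le K$. First, $\theta^*\in\mathcal C_k$. Second, every $\theta\in\mathcal C_k$ satisfies
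$$
D_k(\theta):=\sum_{i<k}\sum_{h\le H}\mathrm{Hel}\big(P_{\theta^*}(\cdot\mid s_{i,h},a_{i,h}),P_\theta(\cdot\mid s_{i,h},a_{i,h})\big)\le\beta.
$$

**Lemma 2 (Divergences).** Fix $(s,a)$ and put $\Delta(s')=g(\varphi(s,a,s')^\top\theta)-g(\varphi(s,a,s')^\top\theta^*)$. At this pair,
$$
\mathrm{Hel}(P_{\theta^*},P_\theta)\asymp\mathrm{KL}(P_{\theta^*}\|P_\theta)\asymp\mathrm{Var}_{P_{\theta^*}}(\Delta).
$$

**Lemma 3 (Value difference).** Fix a policy and an initial state. Let $\xi_h=\mathrm{KL}(P_{\theta^*}(\cdot\mid s_h,a_h)\|P_\theta(\cdot\mid s_h,a_h))$ and $Y=\min\{1,\sum_h\xi_h\}$. The values of the policy under $\theta$ and $\theta^*$ differ by at most $2H\sqrt{\mathbb E_{\theta^*}Y}$.

For a link of degree $q$, the variance in Lemma 2 is comparable to a quadratic form in $O(d^q)$ monomials of $\theta$. An elliptical potential argument then proves Theorem 2(a).

For the lower bounds, call $(a,b,a',b')$ *admissible* if $|a|,|b|\le\tau$ and $|a'|,|b'|\le1-\tau$ for some $\tau\in(0,1)$. Its *profile* is
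$$
\mu(t)=\frac{f(a+a't)}{f(a+a't)+f(b+b't)}\in[\sigma,1-\sigma],\qquad|t|\le1.
$$
The associated bandit has an unknown $z\in\mathcal X$. In each round, the learner chooses $x$ from an offered set $A\subseteq\mathcal X$ and receives a Bernoulli reward with mean $\mu(\langle x,z\rangle)$.

**Lemma 4 (Reduction).** Every such bandit is realized by an MDP satisfying Assumption 1 with $\mathcal U=2$. Offered sets correspond to initial states, and regret is multiplied by $H-1$. If $f$ has a contact of order $q$, there is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some admissible profile satisfies
$$
|\mu(t)-\mu(0)|\le2\varepsilon|t|^q\quad(|t|\le1),\qquad\mu(t)-\mu(0)\ge\varepsilon t^q\quad(0\le t\le1).\tag{1}
$$

When all actions are offered, a learner can use partial knowledge of $z$ to find more informative actions. To prevent this in Theorem 3(a), we withhold the actions that are most informative under the current posterior. At least half of the cube remains. The next lemma shows that it still contains a good action until the learner has gained order $d$ bits.

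**Lemma 5 (Half of the cube suffices).** If $\nu(A)\ge1/2$ and $\rho$ is a distribution on $\mathcal X$, then
$$
\mathbb E_{z\sim\rho}\max_{x\in A}\langle x,z\rangle\ge1-\sqrt{\frac{2\log2}m}-\sqrt{\frac{2\,\mathrm{KL}(\rho\|\nu)}m}.
$$

In Theorem 3(b), the offered set is a random code with about $e^{\sqrt m}$ words. The following lemma shows that unusually informative actions are so rare that the code contains very few of them.

**Lemma 6 (Inner products under diffuse distributions).** Let $u,w$ be densities with respect to $\nu$ such that $\mathbb E_\nu u^2\cdot\mathbb E_\nu w^2\le e^{4\sqrt m}$. If $x\sim u$ and $z\sim w$ are independent, then for $t>0$,
$$
\mathbb P\big(|x^\top z|>(4+t)\sqrt m\big)\le2e^{-t^2/2}.
$$

Complete proofs are in Appendices A–D.

## 4 Examples

The table lists consequences for $d\ge d_0$. In the first four rows, $K$ is large enough that the stated rate is at most $HK$.

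| Link $f(z)$ | Minimax regret $R_f$ |
|---|---|
| $e^z$, or $(2+z)^\gamma$ with $\gamma\ne0$ | $\tilde\Theta(dH\sqrt K)$ |
| $1+z+z^2/2$, or $1+z^2$ | $\tilde\Theta(d^{3/2}H\sqrt K)$ |
| $\log(1+e^z)$, or $1/(1+e^{-z})$ | $\Omega(d^{3/2}H\sqrt K)$ |
| The link of Proposition 2 | $\tilde\Theta(d^{(q+1)/2}H\sqrt K)$ |
| $1+\mathrm{elu}(z)$, or $e^{\min\{z,1/2\}}$ | $\Omega(H\min\{K,e^{d/16}\})$ |

The links in the second and third rows are positive and analytic on $\mathbb R$. An identity $f=(\lambda z+\lambda_0)f'$ on an interval would extend to $\mathbb R$, and positivity would force $\lambda=0$. None of them is an exponential, so none has degree one.

The function $1+\mathrm{elu}(z)$ equals $e^z$ for $z\le0$ and $1+z$ for $z\ge0$. It is increasing and $C^1$, and each piece has degree one, yet it is exponentially hard. Theorem 4 also applies to $e^z+\eta b(z)$, for any $\eta>0$ and any nonzero smooth $b\ge0$ supported in $(0,1)$.

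## 5 Conclusion

Normalization turns any positive link into a valid transition model, but the link determines the cost of exploration. Among $C^2$ links that accept arbitrary scores, only the MNL model has regret linear in the dimension. Other links can cost a higher power of the dimension or exponentially many episodes.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- P. Boudart, P. Gaillard, A. Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, 2026.
- W. Cho, T. Hwang, J. Lee, M. Oh. Randomized exploration for reinforcement learning with multinomial logistic function approximation. *NeurIPS*, 2024.
- A. de Brébisson, P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. *ICLR*, 2016.
- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
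- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- T. Hwang, M. Oh. Model-based reinforcement learning with multinomial logistic function approximation. *AAAI*, 2023. arXiv:2212.13540.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. *ICML*, 2020.
- T. Lattimore, B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
- L.-F. Li, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. *NeurIPS*, 2024.
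- Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Pollak. Additive utility functions and linear Engel curves. *Review of Economic Studies*, 1971.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.

## Appendix A. Classification of Links

### A.1 Proof of Proposition 1

For a contact of order one, take $a$ with $g'(a)\ne0$, and set $a'=1$ and $b'=0$.

Statement 1 implies statement 2 by differentiation. Conversely, suppose that $f/f'=\lambda z+\lambda_0$. This function has no zero on $[-1,1]$. Integration gives $f=Ae^{z/\lambda_0}$ if $\lambda=0$, and $f=A|\lambda z+\lambda_0|^{1/\lambda}$ otherwise.

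Under statement 2, we have $g''=-\lambda(g')^2$. Hence $a'g'(a)=b'g'(b)$ implies $a'^2g''(a)=b'^2g''(b)$, which proves statement 3.

Assume statement 3. The choice $a'=g'(b)$, $b'=g'(a)$ cancels the linear term in Definition 2, so the quadratic term must also vanish:
$$
g'(b)^2g''(a)=g'(a)^2g''(b)\qquad\text{for all }a,b\in(-1,1).
$$
Fix $b$ with $g'(b)\ne0$. Then $y=g'$ solves $y'=-\lambda y^2$ on $[-1,1]$ for some constant $\lambda$. By uniqueness of solutions, $y$ never vanishes. Thus $(f/f')'=(1/y)'=\lambda$, which is statement 2. ∎

### A.2 Proof of Proposition 2

Let $P$ be a polynomial of degree $q$ with
$$
P'(w)=q\sum_{j\ge0}2^{-j}(2^{-j}w-1)^{q-1}.
$$
Then $P'(w)-\frac12P'(w/2)=q(w-1)^{q-1}$. Hence $P(w)-P(w/2)$ equals $(w-1)^q$ plus a constant.

On $[0,1]$, every nonzero term of the series has sign $(-1)^{q-1}$, and the terms with $j\ge1$ are nonzero. So $(-1)^{q-1}P'>0$ on $[0,1+\eta]$ for some $\eta>0$. Take
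$$
f(z)=\exp\Big((-1)^{q-1}P\big((1+\eta)(1+z)/2\big)\Big).
$$
The scores corresponding to $w=1+t$ and $w=(1+t)/2$ give the required contact. ∎

### A.3 Proof of Theorem 1

Part (a) follows from Theorems 2(a) and 3(a) with $q=1$. Part (b) follows from Theorem 3 with $q=2$. Proposition 1 supplies both contacts.

For (c), exponentials have the stated regret by Theorem 2(a). Conversely, suppose that $F$ is nonconstant and has the stated regret for every $B$. Part (b) with $K=d^3$ and $d\to\infty$ shows that $F(B\,\cdot)$ has degree one for every $B$. By Proposition 1, $F/F'$ is affine on every large interval, and hence on $\mathbb R$. It has no zero, so it is constant. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 1

For fixed $\theta$, put $S_k(\theta)=\frac12(\ell_k(\theta^*)-\ell_k(\theta))+D_k(\theta)$. For a single transition,
$$
\mathbb E_{\theta^*}\sqrt{P_\theta/P_{\theta^*}}=1-\mathrm{Hel}\le e^{-\mathrm{Hel}}.
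$$
Thus $e^{S_k(\theta)}$ is a nonnegative supermartingale starting at one.

Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. By Ville's inequality and a union bound, with probability at least $1-1/T$ we have $S_k\le\log(T(3T)^d)$ on the net, for all $k$.

Each log-probability is $2G$-Lipschitz in $\theta$, and each Hellinger term is $G$-Lipschitz. So $S_k$ is $2GT$-Lipschitz, and $S_k\le\beta/2$ on the whole ball.

Since $D_k\ge0$, this gives $\theta^*\in\mathcal C_k$. For $\theta\in\mathcal C_k$, it gives $D_k(\theta)\le\beta/2+\frac12(\ell_k(\theta)-\ell_k(\theta^*))\le\beta$. ∎

### B.2 Proof of Lemma 2

Take expectations under $P_{\theta^*}$. We have $P_\theta=P_{\theta^*}e^X$, where $X=\Delta-\log\mathbb Ee^\Delta$. Both $\Delta$ and $X$ are bounded by a constant. Therefore both
$$
\mathrm{Hel}=\tfrac12\mathbb E(e^{X/2}-1)^2\qquad\text{and}\qquad\mathrm{KL}=\mathbb E(e^X-1-X)
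$$
are comparable to $\mathbb EX^2=\mathrm{Var}(\Delta)+(\mathbb EX)^2$. Finally,
$$
0\le-\mathbb EX=\log\mathbb Ee^{\Delta-\mathbb E\Delta}\le C\,\mathrm{Var}(\Delta).
$$
Since the variance is bounded, $\mathbb EX^2\asymp\mathrm{Var}(\Delta)$. ∎

### B.3 Proof of Lemma 3

Stop the trajectory just before the first transition $h$ for which $\xi_1+\dots+\xi_h>1$, if there is one. By the chain rule, the KL divergence between the two stopped laws is at most $\mathbb E_{\theta^*}Y$. The probability of stopping under $\theta^*$ is also at most $\mathbb E_{\theta^*}Y$.

Couple the stopped laws optimally. The full trajectories agree whenever the stopped ones agree and no stop occurs. By Pinsker's inequality, the total variation distance between the full laws is at most
$$
\sqrt{\mathbb E_{\theta^*}Y/2}+\mathbb E_{\theta^*}Y\le2\sqrt{\mathbb E_{\theta^*}Y}.
$$
Returns lie in $[0,H]$, which proves the lemma. ∎

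### B.4 Proof of Theorem 2

We first construct vectors $W(\theta)\in\mathbb R^n$ and positive semidefinite matrices $M(s,a)$, with $\|W\|_2\le C$ and $\operatorname{tr}M\le C$, such that
$$
c\,W(\theta)^\top M(s,a)W(\theta)\le\mathrm{Var}(\Delta)\le C\Gamma\,W(\theta)^\top M(s,a)W(\theta).\tag{2}
$$
These objects may depend on $\theta^*$. Recall that $\mathrm{Var}(\Delta)=\frac12\mathbb E(\Delta(s')-\Delta(s''))^2$ for independent draws $s',s''$.

*Part (a).* Let $u,v$ be the scores of $s',s''$ under $\theta$, and $u_*,v_*$ their scores under $\theta^*$. If $f=e^p$, then $\Delta(s')-\Delta(s'')$ equals
$$
Q=p(u)-p(v)-p(u_*)+p(v_*).
$$
If $f=p^\gamma$, it equals $\gamma\log\frac{p(u)p(v_*)}{p(v)p(u_*)}$. Since $p$ is bounded above and away from zero, its absolute value is then comparable to that of
$$
Q=p(u)p(v_*)-p(v)p(u_*).
$$
In both cases, $Q=\zeta^\top W(\theta)$ with $W(\theta)=(1,\theta,\theta^{\otimes2},\dots,\theta^{\otimes q})$. The vector $\zeta$ does not depend on $\theta$ and has norm at most $C$. Thus (2) holds with $M=\mathbb E\zeta\zeta^\top$, $\Gamma=1$ and $n\le(q+1)d^q$.

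*Part (b).* The state with feature zero has $\Delta=0$ and probability at least $c/\mathcal U$. Hence
$$
(c/\mathcal U)\,\mathbb E\Delta^2\le\mathrm{Var}(\Delta)\le\mathbb E\Delta^2.
$$
Also, $|\Delta|\asymp|\varphi^\top(\theta-\theta^*)|$. Thus (2) holds with $W=\theta-\theta^*$, $M=\mathcal U^{-1}\mathbb E\varphi\varphi^\top$, $\Gamma=\mathcal U$ and $n=d$.

*Summing over episodes.* Put $M_k=\sum_hM(s_{k,h},a_{k,h})$ and $A_k=I+\sum_{i<k}M_i$. Let $Y_k$ be the variable of Lemma 3 for episode $k$ and parameter $\theta_k$.

On the event of Lemma 1, Lemma 2 and (2) give $W(\theta_k)^\top A_kW(\theta_k)\le C\beta$. It follows that $W(\theta_k)^\top M_kW(\theta_k)\le C\beta\operatorname{tr}(A_k^{-1}M_k)$, and so
$$
Y_k\le C\Gamma\beta\min\{1,\operatorname{tr}(A_k^{-1}M_k)\}\le C\Gamma\beta\log\frac{\det A_{k+1}}{\det A_k}.
$$
Here we used $\min\{1,x\}\le2\log(1+x)$, and $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. Since $\det A_{K+1}\le(1+CT)^n$, we obtain
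$$
\mathbb E\sum_kY_k\le C\Gamma\beta n\log T+K/T.
$$

When $\theta^*\in\mathcal C_k$, optimism and Lemma 3 bound the regret of episode $k$ by $2H\sqrt{\mathbb E[Y_k\mid\text{past},s_{k,1}]}$. The other episodes contribute at most $HK/T=1$ in expectation. By Cauchy–Schwarz and $\beta\le Cd\log T$,
$$
\mathbb E\,\mathrm{Regret}(K)\le CH\sqrt{\Gamma dnK}\,\log T.
$$
Substituting $\Gamma$ and $n$ proves both parts. ∎

## Appendix C. Proof of Theorem 3

We bound the regret averaged over a prior, so we may assume that the learner is deterministic.

### C.1 Proof of Lemma 4

The MDP has an initial state $s_A$ for each set $A$ that may be offered, and two absorbing states $s_+$ and $s_-$. The reward is one at $s_+$ and zero elsewhere. The absorbing transitions have feature zero.

From $s_A$, the reachable states are $s_+$ and $s_-$. For $x\in A$, set
$$
\varphi(s_A,x,s_+)=\Big(\frac a{\sqrt\tau},\frac{a'x}{\sqrt{(1-\tau)m}}\Big),\qquad
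\varphi(s_A,x,s_-)=\Big(\frac b{\sqrt\tau},\frac{b'x}{\sqrt{(1-\tau)m}}\Big).
$$
An action outside $A$ is a copy of a fixed action in $A$. Take $\theta^*=(\sqrt\tau,\sqrt{(1-\tau)/m}\,z)$.

All these vectors have norm at most one. The two scores are $a+a'\langle x,z\rangle$ and $b+b'\langle x,z\rangle$. An episode therefore reveals one Bernoulli variable with mean $\mu(\langle x,z\rangle)$, and its return is $H-1$ times that variable.

A contact of order $q$ gives $\mu(t)-\mu(0)=\lambda't^q(1+o(1))$ near zero, with $\lambda'\ne0$. Exchanging $(a,a')$ and $(b,b')$ replaces $\mu$ by $1-\mu$, so we may assume $\lambda'>0$.

Multiply $a'$ and $b'$ by $(3\varepsilon/(2\lambda'))^{1/q}$. For small $\varepsilon$, the resulting quadruple is admissible, and the factor $1+o(1)$ lies in $[2/3,4/3]$ for all $|t|\le1$. This gives (1). ∎

### C.2 Proof of Lemma 5

Let $F(z)=\max_{x\in A}\langle x,z\rangle$. Changing one coordinate changes $F$ by at most $2/m$. The bounded-differences inequality gives
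$$
\log\mathbb E_\nu e^{\lambda(F-\mathbb E_\nu F)}\le\lambda^2/(2m)\qquad(\lambda\in\mathbb R).
$$
By the variational formula for KL divergence, every distribution $\rho'$ satisfies
$$
|\mathbb E_{\rho'}F-\mathbb E_\nu F|\le\sqrt{2\,\mathrm{KL}(\rho'\|\nu)/m}.
$$
Apply this to $\rho$ and to the uniform distribution on $A$. Under the latter, $F=1$ and the divergence is at most $\log2$. ∎

### C.3 Proof of Theorem 3(a)

Let $m\ge128q$, and take a profile satisfying (1) with
$$
\varepsilon=\min\Big\{\varepsilon_0,\ \frac1{40}\sqrt{\frac{\sigma m^{q+1}}{q^qK}}\Big\}.
$$
Draw $Z\sim\nu$. Let $\rho_k(z)$ be proportional to the likelihood, under $z$, of the rewards observed before round $k$. Offer the set
$$
A_k=\big\{x\in\mathcal X:\ \mathbb E_{z\sim\rho_k}\langle x,z\rangle^{2q}\le2(q/m)^q\big\}.
$$
This set depends only on the observed history, so $\rho_k$ is the posterior of $Z$.

For every $z$, the Rademacher moment bound gives
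$$
\mathbb E_{x\sim\nu}\langle x,z\rangle^{2q}\le(2q-1)!!\,m^{-q}\le(q/m)^q.
$$
By Markov's inequality, $\nu(A_k)\ge1/2$.

*Information.* Let $x_k\in A_k$ be the chosen action. Write $\mathrm{kl}$ for the Bernoulli divergence, which satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. Given the past, the mutual information between $Z$ and the next reward is at most
$$
\mathbb E_{z\sim\rho_k}\mathrm{kl}\big(\mu(\langle x_k,z\rangle),\mu(0)\big)\le\frac2\sigma\cdot4\varepsilon^2\cdot2(q/m)^q\le\frac m{100K}.
$$
The chain rule gives $\mathbb E\,\mathrm{KL}(\rho_k\|\nu)\le m/100$ for every $k\le K$.

*The best action.* Put $F_k=\max_{x\in A_k}\langle x,Z\rangle$. Since $A_k=-A_k$, we have $F_k\ge0$. Lemma 5 and Jensen's inequality give $\mathbb EF_k\ge1/2$. By (1),
$$
\mathbb E\max_{x\in A_k}\mu(\langle x,Z\rangle)-\mu(0)\ge\varepsilon\,\mathbb EF_k^q\ge\varepsilon2^{-q}.
$$

*The chosen action.* By (1), Cauchy–Schwarz and $m\ge128q$,
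$$
\mathbb E\,\mu(\langle x_k,Z\rangle)-\mu(0)\le2\varepsilon\sqrt{2(q/m)^q}\le\varepsilon2^{-q-1}.
$$
The expected regret in the MDP is therefore at least $(H-1)K\varepsilon2^{-q-1}$. ∎

### C.4 Proof of Lemma 6

The two-function hypercontractivity theorem (O'Donnell, 2014, Chapters 9–10) gives, for $0\le\lambda\le1$,
$$
\mathbb E_{x,z\sim\nu}\Big[u(x)w(z)\prod_{i=1}^m(1+\lambda x_iz_i)\Big]\le\|u\|_{1+\lambda}\|w\|_{1+\lambda}.
$$
By Jensen's inequality under the density $u$, we have $\mathbb E_\nu u^{1+\lambda}\le(\mathbb E_\nu u^2)^\lambda$. Since $\mathbb E_\nu u^2\ge1$, it follows that $\|u\|_{1+\lambda}\le(\mathbb E_\nu u^2)^\lambda$. The same holds for $w$.

Put $s=t/\sqrt m$ and $\lambda=\tanh s\le s$. Since $e^{sx^\top z}=(\cosh s)^m\prod_i(1+\lambda x_iz_i)$,
$$
\mathbb E_{x\sim u,\,z\sim w}\,e^{sx^\top z}\le e^{t^2/2+4t}.
$$
Markov's inequality bounds the upper tail by $e^{-t^2/2}$. For the lower tail, replace $u(x)$ by $u(-x)$. ∎

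### C.5 Proof of Theorem 3(b)

Throughout, $m$ is sufficiently large. Set
$$
N=\lfloor e^{\sqrt m}\rfloor,\qquad\eta=\frac\sigma{40K^2},\qquad L=4+\sqrt{2\log(2/\eta)}.
$$
Then $K\le N^{1/4}$ and $L^2\le C\log K\le C\sqrt m$. Take a profile satisfying (1) with
$$
\varepsilon=\min\big\{\varepsilon_0,\ c\,m^{(2q+1)/4}/\sqrt{K\log^qK}\big\},
$$
and put $\delta=2\varepsilon(L/\sqrt m)^q$. For a small enough constant $c$,
$$
\delta\le\varepsilon/2,\qquad(1+8\delta^2/\sigma)^K\le N^{1/8}.\tag{3}
$$

Let $B(x)=\{z:|x^\top z|>L\sqrt m\}$. The *truncated bandit* has mean reward $\mu(\langle x,z\rangle)$ when $z\notin B(x)$, and $\mu(0)$ otherwise. All its means are within $\delta$ of $\mu(0)$.

The offered set will be a code $x_1,\dots,x_N\in\mathcal X$. A *record* $\omega$ is a sequence of at most $K$ pairs, each consisting of an index in $[N]$ and a reward bit. There are at most $2(2N)^K$ records.

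Let $\Lambda_\omega(z)$ be the likelihood ratio of the rewards in $\omega$ under the truncated bandit with parameter $z$, relative to independent Bernoulli$(\mu(0))$ rewards. Define
$$
w_\omega=\Lambda_\omega/\mathbb E_\nu\Lambda_\omega,\qquad\rho_\omega=w_\omega\nu,\qquad G_\omega=\{x\in\mathcal X:\rho_\omega(B(x))>\eta\}.
$$
Call $\omega$ *diffuse* if $\mathbb E_\nu w_\omega^2\le N$. Finally, put
$$
h_\omega(z)=\Lambda_\omega(z)\,\mathbf 1\{\Lambda_\omega(z)\le N^{1/4}\}\,\mathbf 1\{z\in B(x_i)\text{ for some index }i\text{ in }\omega\}.
$$

**Step 1: informative actions are rare.** If $\omega$ is diffuse, then $\nu(G_\omega)<N^{-3}$. Otherwise, apply Lemma 6 with $u=\mathbf 1_{G_\omega}/\nu(G_\omega)$ and $w=w_\omega$. It bounds the average of $\rho_\omega(B(x))$ over $x\in G_\omega$ by $\eta$, which is a contradiction.

For the empty record, $G_\omega$ is empty by Hoeffding's inequality.

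**Step 2: choice of the code.** There is a code with the following two properties.

(i) For every diffuse record, at most $2K$ indices $i$ have $x_i\in G_\omega$.

(ii) For every record, $N^{-1}\sum_{i=1}^Nh_\omega(x_i)\le\mathbb E_\nu h_\omega+1/10$.

To see this, draw the codewords independently from $\nu$. Fix a record and condition on the at most $K$ codewords that it names. This determines $w_\omega$, $G_\omega$ and $h_\omega$, and leaves the other codewords independent and uniform.

If (i) fails for this record, at least $K$ of the other codewords lie in $G_\omega$. By Step 1, this has probability at most $N^KN^{-3K}$.

For (ii), the named codewords contribute at most $KN^{-3/4}\le1/20$. By Hoeffding's inequality, the contribution of the others exceeds $\mathbb E_\nu h_\omega+1/20$ with probability at most $e^{-\sqrt N/200}$.

The total failure probability is at most
$$
2(2N)^K\big(N^{-2K}+e^{-\sqrt N/200}\big)<1.
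$$
Fix a code with both properties, and then fix a learner. Let $E$ be the event that the unknown parameter $Z$ lies in $B(x)$ for some action $x$ that is played.

**Step 3: the truncated bandit with $Z\sim\nu$.** We show that $\mathbb P(E)\le1/10$.

Let $\omega_k$ be the record after $k$ rounds, so that $\rho_{\omega_k}$ is the posterior. In a given round, let $\mu_z$ be the mean reward under $z$, and let $\tilde\mu$ be its posterior average. Bayes' rule gives
$$
\mathbb E\big[w_{\omega_{k+1}}(z)^2\mid\omega_k\big]=w_{\omega_k}(z)^2\Big(1+\frac{(\mu_z-\tilde\mu)^2}{\tilde\mu(1-\tilde\mu)}\Big).
$$
The last factor lies between $1$ and $1+8\delta^2/\sigma$. Thus $\mathbb E_\nu w_{\omega_k}^2$ is a submartingale, and by (3) its final mean is at most $N^{1/8}$. By Doob's inequality, all the records $\omega_k$ are diffuse except with probability $N^{-7/8}$.

*Flag* an index $i$ at the first time $k$ for which $x_i\in G_{\omega_k}$. By Step 1, this time is at least one. A single observation multiplies any posterior probability by at most $1/\sigma$. So at the time of flagging,
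$$
\rho_{\omega_k}(B(x_i))\le\eta/\sigma.
$$
By (i), at most $2K$ indices are flagged at any diffuse record. Conditioning on $\omega_k$ and summing over $k$, the probability that $Z\in B(x_i)$ for some index $i$ flagged at a diffuse record is at most $2K^2\eta/\sigma=1/20$.

If the action $x$ played in round $k$ has not yet been flagged, then $\rho_{\omega_{k-1}}(B(x))\le\eta$. Such rounds contribute at most $K\eta\le1/40$. Altogether,
$$
\mathbb P(E)\le N^{-7/8}+1/20+1/40\le1/10.
$$

**Step 4: the truncated bandit with $Z$ a uniform codeword.** Let $\mathbb P_0$ be the law of the final record under independent Bernoulli$(\mu(0))$ rewards. Under parameter $z$, the law of the record is $\mathbb P_0(\omega)\Lambda_\omega(z)$.

By (3), $\mathbb E_0\Lambda_\omega(z)^2\le(1+2\delta^2/\sigma)^K\le N^{1/8}$. So under $z$, the event $\Lambda_\omega(z)>N^{1/4}$ has probability at most $N^{-1/8}$. Using (ii) and then Step 3,
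$$
\mathbb P(E)\le N^{-1/8}+\mathbb E_0\Big[\frac1N\sum_ih_\omega(x_i)\Big]\le N^{-1/8}+\frac1{10}+\mathbb E_0\mathbb E_\nu h_\omega\le N^{-1/8}+\frac15\le\frac12.
$$

**Step 5: the original bandit.** For each $z$, the original and truncated bandits give the same probability to every record on which $E$ fails. Hence, with $Z$ a uniform codeword, $E$ fails with probability at least $1/2$ in the original bandit.

On that event, every played action has mean at most $\mu(0)+\varepsilon/2$. The action $x=Z$ is available and has mean at least $\mu(0)+\varepsilon$. Regret is nonnegative on $E$, so the expected regret in the MDP is at least $(H-1)K\varepsilon/4$. ∎

## Appendix D. Proof of Theorem 4

Let $f_0=e^p$ or $f_0=p^\gamma$ be the function in the statement, with constants treated as exponentials. Extend the given interval to a maximal open interval $I\subseteq(-1,1)$ on which $f_0$ is defined and equals $f$.

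In the power case, $p$ is positive at the endpoints of $I$, because $f$ is bounded above and away from zero. Since $f$ does not have degree one, $I$ has an endpoint $z_1\in(-1,1)$. By reflecting the scores, we may assume that it is the right endpoint. By maximality, there are arbitrarily small $\delta>0$ with
$$
f(z_1+\delta)\ne f_0(z_1+\delta).
$$

Choose $b_0\in I$ and an affine map $J$ such that $J(z_1)=b_0$ and $f_0\circ J$ is a constant multiple of $f_0$. For $f_0=e^p$, take a translation. For $f_0=p^\gamma$, define $J$ by $p(J(u))=p(u)p(b_0)/p(z_1)$.

Use the scores $u(t)=z_1+\delta(2t-1)$ and $v(t)=J(u(t))$. For small $\delta$, they form an admissible quadruple, $v(t)\in I$ for $|t|\le1$, and $u(t)$ lies in the closure of $I$ for $-1\le t\le1/2$. The profile therefore satisfies
$$
\mu(t)=\mu(0)\quad(-1\le t\le1/2),\qquad\mu(1)\ne\mu(0).
$$
After exchanging the two scores if necessary, $\varepsilon=\mu(1)-\mu(0)$ is a positive constant that depends only on $f$.

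Two independent uniform points of $\mathcal X$ satisfy $\langle x,x'\rangle>1/2$ with probability at most $e^{-m/8}$. By a union bound, there is a set $A$ of $N=\lfloor e^{m/16}\rfloor$ points with $\langle x,x'\rangle\le1/2$ for all distinct $x,x'\in A$.

Offer $A$ in every round, and draw $Z$ uniformly from $A$. Until the learner plays $Z$, its rewards are independent Bernoulli$(\mu(0))$ variables. It therefore avoids $Z$ during the first $n=\min\{K,\lfloor N/2\rfloor\}$ rounds with probability at least $1/2$. By Lemma 4, its expected regret is at least $(H-1)\varepsilon n/2$. ∎

## Appendix E. Limitations

Theorem 1 identifies all $C^2$ links with regret linear in $d$, but we do not determine the exact rate for every other link. In particular, we do not know whether softplus and sigmoid admit regret polynomial in $d$. For quadratic links with a fixed initial state, our bounds leave a gap between the exponents $5/4$ and $3/2$.

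The results are statistical. Algorithm 1 solves a nonconvex problem, and the constants depend on the link, including its norm bound. The instance for Theorem 3(a) has exponentially many actions and up to doubly exponentially many states. The instance for Theorem 3(b) has three states and at most $e^{\sqrt d}$ actions.
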